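\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{{\cal A}}
\newcommand{\D}{{\cal D}}
\newcommand{\T}{{\cal T}}
\newcommand{\K}{{\cal K}}
\newcommand{\LL}{{\cal L}}
\newcommand{\e}{{\mathfrak e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large A Riccati equation for parabolic Dirichlet boundary control problems with no control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite horizon linear-quadratic regulator problem for a scalar nonautonomous second order parabolic equation with smooth real coefficients. The control is the Dirichlet datum on the whole boundary of a smooth bounded domain, and it does not appear in the cost. The running weight is a smooth positive function; the final weight is smooth and positive, or zero. We prove that every $L^2$ initial state has a unique optimal control in $L^2$. The optimal cost operator solves an explicit differential Riccati equation, in which the normal derivative of $p$ is replaced by the boundary value of $p/\mathrm{dist}^{3/2}$ and the quadratic term carries the constant $9\sqrt2\,\pi/16$. In a class of non-negative classical solutions attaining the final cost along trajectories, it is the largest solution, and the only one whose stationary closed loop problem is solvable. In one space dimension the last condition is automatic.
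\end{abstract}

\section*{0\quad Introduction}
Let $\Omega\subset\R^n$ be a bounded domain with smooth boundary $\Gamma$, and let $T>0$. Given $s\in[0,T[\,$ and $x\in L^2(\Omega)$, we want to minimize
\begin{equation}\label{J}
J_s=\int_s^T\!\!\int_\Omega m(t,\xi)\,|y(t,\xi)|^2\,d\xi\,dt+\int_\Omega w(\xi)\,|y(T,\xi)|^2\,d\xi
\end{equation}
over all $u\in L^2(s,T;L^2(\Gamma))$, the state $y$ being the solution of
\begin{equation}\label{state}
y'=\A(t)y\ \textrm{ in }\,]s,T[\,\times\Omega,\qquad y=u\ \textrm{ on }\,]s,T[\,\times\Gamma,\qquad y(s)=x.
\end{equation}
Here $\A(t)y=\operatorname{div}(a\nabla y)+b\cdot\nabla y+cy$ is elliptic with smooth real coefficients, $m$ is smooth and positive, and $w$ is either smooth and positive or identically zero. We write $\nu$ for the outward unit normal, $a_\nu=a\nu\cdot\nu$, and $d$ for the distance from $\Gamma$. The control is neither penalized nor constrained.

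If $\eps\|u\|_{L^2}^2$ is added to \eqref{J}, with $\eps>0$, one obtains the basic example of the abstract theory of parabolic boundary control: see \cite{LT}, \cite{BDDM} for the autonomous case and \cite{AFT}, \cite{AT} for the nonautonomous one. The optimal cost operator then satisfies, for smooth $y$ vanishing on $\Gamma$,
\begin{equation}\label{regular}
\la P_\eps'y,y\ra+2\re\la P_\eps y,\A y\ra+\la my,y\ra=\frac1\eps\int_\Gamma a_\nu^2\,|\partial_\nu P_\eps y|^2\,d\sigma,
\end{equation}
and the optimal control is $u=\eps^{-1}a_\nu\partial_\nu P_\eps y$. Our starting point is the paper \cite{AB} of Acquistapace and Bartaloni, which addresses uniqueness for such equations when the final cost is not smoothing. There the coercivity of the control weight (Hypothesis 1.6) is singled out as essential to the proof that an optimal control exists. Without it both \eqref{regular} and the feedback formula lose their meaning.

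The aim of this paper is to show that problem \eqref{J}-\eqref{state} has a Riccati theory of its own. Under the assumptions above we prove the following.
\begin{description}
\item[(i)] Every $x\in L^2(\Omega)$ has a unique optimal control in $L^2$, and this is the strong limit of the optimal controls of the penalized problems.
\item[(ii)] The optimal cost operator $P(t)$ is smooth in $t<T$. For $y\in H^1(\Omega)$ the quotient $P(t)y/d^{3/2}$ has a weak boundary value in $L^2(\Gamma)$, and
\begin{equation}\label{intro}
\la P'y,y\ra+2\re\la Py,\A y\ra+\la my,y\ra=\frac{9\sqrt2\,\pi}{16}\int_\Gamma\frac{a_\nu^2}{m}\left|\frac{Py}{d^{3/2}}\right|^2d\sigma .
\end{equation}
\item[(iii)] Among the square integrable solutions of $y'=\A(t)y$, $y(s)=x$ which are $C^1$ in $]s,T[\,$, the optimal state is singled out by the nonlocal boundary condition $P(t)y(t)/d^{3/2}=0$ on $\Gamma$.
\item[(iv)] $P$ is the largest solution of \eqref{intro} in the class ${\cal Q}$ of Section \ref{main}, where the final condition is imposed along trajectories. It is the only solution in ${\cal Q}$ whose stationary closed loop problem is solvable; if $n=1$ it is the only solution in ${\cal Q}$.
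\end{description}
The constant in \eqref{intro} depends neither on the dimension, nor on the domain, nor on the coefficients.

Problems with zero control weight are called singular. In finite dimension their minimizing sequences converge, as a rule, to impulses \cite{JO}, \cite{WKS}, and a Riccati equation is recovered by taking a primitive of the control as the new control \cite{G}. For distributed systems the limit $\eps\to0^+$ goes back to Lions \cite{L2}, the limit control being sought in a completion of the control space. For boundary control systems with non-coercive cost, the Riccati equation is usually replaced by a dissipation inequality: see the surveys \cite{B}, \cite{P}. The closest result known to us is due to Opmeer and Staffans \cite{OS}. For time-invariant left-invertible systems on the infinite horizon, under a finite cost condition, they obtain a unique optimal control, an algebraic Riccati equation in Lur'e form and a proportional-derivative feedback. Their framework includes the finite dimensional problems, so it cannot by itself give square integrable controls. Our class of systems is much narrower, but it is nonautonomous and allows a non-smoothing final cost. The main new point is the identification of the quadratic term as an explicit boundary integral. We have not found \eqref{intro} in the literature, even for the heat equation on an interval. Its right-hand side recalls the Pohozaev identity of Ros-Oton and Serra \cite{RS} for the fractional Laplacian, although here the state equation is local.

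The method is as follows. We first minimize over all $L^2$ solutions of the parabolic equation, with no boundary condition. Pushing the adjoint state into the interior of $\Omega$, in the manner of Savar\'e \cite{Sa}, shows that the minimizer has boundary values in $L^2$. Next, at a fixed time, we write the left-hand side of \eqref{intro} as $\|Ky\|^2$ and compose $K$ with the Poisson operator of $\lambda-\A(t)$. This gives an invertible spectral factor. It is known from \cite{WW}, \cite{St} that the behaviour of such a factor at infinity decides the form of the Riccati equation. Here the factor decays like $\lambda^{-1/4}$, and its leading coefficient, a multiple of a unitary operator, determines $K$. For uniqueness we prove two opposite inequalities, the first through a fundamental identity as in \cite{ABu}, \cite{AB}, the second through an implicit Euler scheme. No theorem of \cite{AB} is used.

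\begin{remark}{\em A formal computation, not used below, gives an independent check of the constant. Take $\Omega=\,]0,\infty[\,$, $\A=\partial_\xi^2$, $m=1$, $T=\infty$, and call $\kappa$ the constant in \eqref{intro}. The kernel $p(\xi,\eta)$ of $P$ is homogeneous of degree one, with $p\sim c_0\,\xi^{3/2}\eta^{-1/2}$ as $\xi\to0^+$, and the equation reads $\Delta p+\delta(\xi-\eta)=\kappa c_0^2(\xi\eta)^{-1/2}$. The terms of order $\xi^{-1/2}$ give $\kappa c_0=3/4$. Passing to polar coordinates and testing with $\cos(\vartheta-\pi/4)$ gives $\kappa c_0^2=1/(\sqrt2\,\pi)$. Hence $\kappa=9\sqrt2\,\pi/16$.}
\end{remark}

\section{Assumptions and main results}\label{main}
The following hypotheses are in force throughout the paper.
\begin{hypothesis} $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with boundary $\Gamma$ of class $C^\infty$.
\end{hypothesis}
When $n=1$, $d\sigma$ is the counting measure and tangential derivatives are absent.
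\begin{hypothesis} $\A(t)y=\operatorname{div}(a\nabla y)+b\cdot\nabla y+cy$, where $a,b,c$ are real and of class $C^\infty$ on $[0,T]\times\overline\Omega$, and the matrix $a$ is symmetric and positive definite there.
\end{hypothesis}
\begin{hypothesis} $m\in C^\infty([0,T]\times\overline\Omega)$ is strictly positive. The function $w\in C^\infty(\overline\Omega)$ is either strictly positive on $\overline\Omega$ or identically zero.
\end{hypothesis}
Functions are complex valued. We set $H=L^2(\Omega)$, with norm $\|\cdot\|$, and $V=H^1_0(\Omega)$, $V'=H^{-1}(\Omega)$, $D=H^2(\Omega)\cap V$. The symbol $\la\cdot,\cdot\ra$ denotes the inner product of $H$ and the dualities which extend it. The operator $\A(t)$ and its formal adjoint $\A(t)^*$ act on distributions in $\Omega$, with no boundary condition. We put $\D q=-q'-\A(t)^*q$ and
$$W(s,t)=H^1(s,t;H)\cap L^2(s,t;D),\qquad W_0(s,t)=H^1(s,t;H)\cap L^2(s,t;H^2_0(\Omega)).$$
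We shall use three groups of standard facts, for which we refer to \cite[Chapters 1, 2 and 4]{LM}.

First, $[H^2_0,H]_{1/2}=V$ and $[H,H^{-2}]_{1/2}=V'$. The space $W(s,t)$ is embedded in $C([s,t],V)$, and $L^2(s,t;H)\cap H^1(s,t;H^{-2})$ is embedded in $C([s,t],V')$.

Second, $q\mapsto(\D q,q(T))$ is an isomorphism of $W(s,T)$ onto $L^2(s,T;H)\times V$. With the energy estimate and a cut-off in time this gives, for $s<T_1<T$,
\begin{equation}\label{local}
\|q\|_{W(s,T_1)}+\|q(s)\|_V\le C\left(\|\D q\|_{L^2(s,T;H)}+\|q(T)\|\right)\qquad\forall q\in W(s,T).
\end{equation}

Third, there is $\lambda_*\ge1$ such that, for $\re\lambda\ge\lambda_*$ and all $t$, the operator $\lambda-\A(t)$ is an isomorphism of $V$ onto $V'$ and of $D$ onto $H$. If $z\in V$ and $f=\lambda z-\A(t)z$, then
\begin{equation}\label{res}
\|z\|_V+|\lambda|^{1/2}\|z\|\le C\|f\|_{V'},\qquad |\lambda|^{1/2}\|z\|_V+|\lambda|\,\|z\|\le C\|f\|.
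\end{equation}
Moreover the Dirichlet trace is an isomorphism of
$${\cal N}_\lambda(t)=\{y\in H:\ \A(t)y=\lambda y\}$$
onto $H^{-1/2}(\Gamma)$. Its inverse $G_\lambda=G_\lambda(t)$ maps $C^\infty(\Gamma)$ into $C^\infty(\overline\Omega)$.

The Riccati equation will be tested on the Banach space
$$Z(t)=\{y\in H:\ \A(t)y\in V'\},\qquad \|y\|_{Z(t)}=\|y\|+\|\A(t)y\|_{V'}\,,$$
which contains $H^1(\Omega)$. By the third group of facts, $Z(t)=V\oplus{\cal N}_\lambda(t)$, so that $C^\infty(\overline\Omega)$ and $D\oplus{\cal N}_\lambda(t)$ are dense in $Z(t)$. By the resolvent identity, $\lambda\mapsto G_\lambda$ is holomorphic with values in $\LL(H^{-1/2}(\Gamma),Z(t))$.

A {\em trajectory} on $[s,t]$ is a function $y\in L^2(s,t;H)$ which solves $y'=\A y$ in the sense of distributions in $]s,t[\,\times\Omega$. It belongs to $H^1(s,t;H^{-2})$, hence to $C([s,t],V')$. By density, every trajectory on $[s,T]$ satisfies
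\begin{equation}\label{green}
\int_s^T\la y,\D\varphi\ra\,dt+\la y(T),\varphi(T)\ra=\la y(s),\varphi(s)\ra\qquad\forall\varphi\in W_0(s,T).
\end{equation}
As usual, \eqref{state} is understood by transposition: the pair $(y,y(T))\in L^2(s,T;H)\times V'$ is defined by
\begin{equation}\label{transp}
\int_s^T\la y,\D\varphi\ra\,dt+\la y(T),\varphi(T)\ra=\la x,\varphi(s)\ra-\int_s^T\!\!\int_\Gamma a_\nu\,u\,\overline{\partial_\nu\varphi}\,d\sigma\,dt\qquad\forall\varphi\in W(s,T).
\end{equation}
Then $y$ is a trajectory starting from $x$. The cost of a trajectory is
$$J_s(y)=\int_s^T\la my,y\ra\,dt+\Psi(y(T)).$$
Here $\Psi=0$ if $w\equiv0$. If $w>0$, then $\Psi(\eta)=\la w\eta,\eta\ra$ for $\eta\in H$ and $\Psi(\eta)=+\infty$ for $\eta\in V'\setminus H$. We write $J_s(u)$ for the cost of the state associated with $u$.

Next we define the trace of order $3/2$. We say that $p\in V$ belongs to $D(\T)$ if the limit
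\begin{equation}\label{trace}
(\T p)(\xi)=\lim_{h\to0^+}h^{-3/2}\,p(\xi-h\nu(\xi)),\qquad\xi\in\Gamma,
\end{equation}
exists in the sense of distributions on $\Gamma$ and belongs to $L^2(\Gamma)$.

Let ${\cal Q}$ be the class of all $Q\in C^1([0,T[\,,\LL(V',V))$ such that $\la Q(t)x,x\ra\ge0$ for all $t$ and $x$, and
\begin{equation}\label{final}
\lim_{t\to T^-}\la Q(t)y(t),y(t)\ra=\Psi(y(T))\quad\textrm{for every trajectory $y$ on any interval $[s,T]$.}
\end{equation}
For $Q\in C^1([0,T[\,,\LL(V',V))$ with selfadjoint values we introduce the continuous quadratic form
$$\Lambda_Q(t)[y]=\la Q'(t)y,y\ra+2\re\la Q(t)y,\A(t)y\ra+\la m(t)y,y\ra,\qquad y\in Z(t).$$
We say that $Q\in{\cal Q}$ {\em solves the Riccati equation with constant} $\kappa>0$ if, for all $t\in[0,T[\,$ and $y\in Z(t)$, we have $Q(t)y\in D(\T)$ and
\begin{equation}\label{DRE}
\Lambda_Q(t)[y]=\kappa\int_\Gamma\frac{a_\nu(t)^2}{m(t)}\,|\T Q(t)y|^2\,d\sigma .
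\end{equation}
Our results are the following.

\begin{theorem}\label{thA} Let $s\in[0,T[\,$ and $x\in H$. The functional $J_s$ has a unique minimizer $\widehat u$ in $L^2(s,T;L^2(\Gamma))$, and
$$\|\widehat u\|_{L^2}^2\le C_s\|x\|\,\|x\|_{V'}\,,\qquad J_s(\widehat u)=\la P(s)x,x\ra,$$
where $P(s)\in\LL(V',V)$ is non-negative. If $u_\eps$ minimizes $J_s(u)+\eps\|u\|_{L^2}^2$, then $u_\eps\to\widehat u$ in $L^2$ as $\eps\to0^+$, and the minimum equals $\la P(s)x,x\ra+\eps\|\widehat u\|_{L^2}^2+o(\eps)$.
\end{theorem}

\begin{theorem}\label{thB} The function $P$ belongs to ${\cal Q}\cap C^\infty([0,T[\,,\LL(V',V))$, and $P(t)x\to wx$ in $H$ as $t\to T^-$ for every $x\in H$. It solves the Riccati equation \eqref{DRE} with constant
$$\kappa_0=\frac{9\sqrt2\,\pi}{16}\,.$$
The optimal state is the only trajectory $y\in C^1(]s,T[\,,H)$ on $[s,T]$ such that
\begin{equation}\label{feedback}
y(s)=x,\qquad\T P(t)y(t)=0\quad\forall t\in\,]s,T[\,.
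\end{equation}
\end{theorem}

\begin{theorem}\label{thC} Let $Q\in{\cal Q}$ solve \eqref{DRE} with some constant $\kappa>0$. Then $Q\le P$. Moreover $Q=P$ if and only if, for each $t\in[0,T[\,$, there are arbitrarily large real $\lambda$ such that the stationary closed loop problem
\begin{equation}\label{closed}
\lambda y-\A(t)y=f\ \textrm{ in }\Omega,\qquad\T Q(t)y=0\ \textrm{ on }\Gamma
\end{equation}
has a solution $y\in H$ for every $f\in H$. In this case $\kappa=\kappa_0$. If $n=1$ the condition on \eqref{closed} always holds.
\end{theorem}
The three theorems are proved in Section \ref{proofs}. We do not know whether the condition on \eqref{closed} is automatic when $n\ge2$.

\section{Auxiliary results}
We begin with the identity which links the forms $\Lambda_Q$ to the cost.

\begin{lemma}[Fundamental identity]\label{fund} Let $Q\in{\cal Q}$ satisfy $\Lambda_Q(t)\ge0$ for all $t$. If $y\in C^1(]s,T[\,,H)$ is a trajectory on $[s,T]$, then
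$$J_s(y)=\la Q(s)y(s),y(s)\ra+\int_s^T\Lambda_Q(t)[y(t)]\,dt,$$
and the integrand is continuous in $]s,T[\,$.
\end{lemma}
\begin{proof} Since $\A(t)y(t)=y'(t)\in H$, we have $y(t)\in Z(t)$ and $\Lambda_Q[y]=\frac d{dt}\la Qy,y\ra+\la my,y\ra$. Integrate, using at $s$ the continuity of $y$ in $V'$, and at $T$ condition \eqref{final}.
\end{proof}

Next we minimize $J_s$ over all trajectories, by means of the adjoint state. If $w>0$ we set $E(s)=W(s,T)$ and
$$\e_s(q,\varphi)=\int_s^T\la m^{-1}\D q,\D\varphi\ra\,dt+\la w^{-1}q(T),\varphi(T)\ra .$$
If $w\equiv0$ we set $E(s)=\{q\in W(s,T):q(T)=0\}$ and omit the last term. In both cases $\e_s$ is an inner product on $E(s)$. We write $\e_s[q]=\e_s(q,q)$ and $E_0(s)=E(s)\cap W_0(s,T)$.

We approximate the boundary control by a distributed control acting on a thin layer. For large $k$ let $\beta_k=k^{7/4}$ where $d<1/k$, and $\beta_k=0$ elsewhere. Taylor's formula along the normals gives
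\begin{equation}\label{beta}
\begin{array}{ll}
\|\partial_\nu z\|_{L^2(\Gamma)}^2\le C\left(k^{-1/2}\|\beta_kz\|^2+k^{-1}\|z\|_{H^2}^2\right)&\quad\forall z\in D,\\[2mm]
\|\beta_kz\|^2\le Ck^{-1/2}\|z\|_{H^2}^2&\quad\forall z\in H^2_0(\Omega).
\end{array}
\end{equation}
For $x\in H$, consider the problem of minimizing $J_s(y)+\int_s^T\|v\|^2dt$, where now $y'=\A y+\beta_kv$, $y|_\Gamma=0$, $y(s)=x$. The control operator is bounded, so the classical theory applies (\cite[Chapter III]{L1}, \cite{CP}). The optimal cost is $\la P_k(s)x,x\ra$, with $P_k(s)\in\LL(H)$ non-negative. The optimal state $y_k$ and the adjoint state $q_k$ vanish on $\Gamma$ and satisfy
\begin{equation}\label{syst}
y_k'=\A y_k-\beta_k^2q_k,\qquad\D q_k=my_k,\qquad q_k(T)=wy_k(T),\qquad q_k(s)=P_k(s)x.
\end{equation}
Finally, for $z\in D$ we have, in the sense of distributions in $]0,T[\,$,
\begin{equation}\label{DREk}
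\frac d{dt}\la P_kz,z\ra+2\re\la P_kz,\A z\ra+\la mz,z\ra=\|\beta_kP_kz\|^2.
\end{equation}
By parabolic regularity $y_k\in W(s',T)$ for $s'>s$, hence $q_k\in E(s)$. Testing the first equation in \eqref{syst} we find
\begin{equation}\label{vark}
\e_s(q_k,\varphi)+\int_s^T\la\beta_kq_k,\beta_k\varphi\ra\,dt=\la x,\varphi(s)\ra\qquad\forall\varphi\in E(s).
\end{equation}
In the next two lemmas the constants may depend on $s$, but not on $k$ or $x$.

\begin{lemma}\label{relax} For each $x\in V'$ there is a unique $q=q(\cdot;s,x)\in E_0(s)$ such that
\begin{equation}\label{var}
\e_s(q,\varphi)=\la x,\varphi(s)\ra\qquad\forall\varphi\in E_0(s),
\end{equation}
and $\|q\|_{W(s,T)}\le C\|x\|_{V'}$. The function $\widehat y=m^{-1}\D q$ is the unique minimizer of $J_s$ among the trajectories starting from $x$. Setting $P(s)x=q(s)$, we have $J_s(\widehat y)=\la P(s)x,x\ra$. If $x\in H$, then $\la P_k(s)x,x\ra\le C\|x\|_{V'}^2$ and
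\begin{equation}\label{strong}
\e_s[q_k-q]+\int_s^T\|\beta_kq_k\|^2dt\to0\qquad\textrm{as }k\to\infty.
\end{equation}
\end{lemma}
\begin{proof} Let $x\in H$ and $j_k=\la P_k(s)x,x\ra$. By \eqref{vark} and \eqref{local},
$$j_k=\e_s[q_k]+\int_s^T\|\beta_kq_k\|^2dt=\la x,q_k(s)\ra\le C\|x\|_{V'}\,j_k^{1/2},$$
so that $j_k\le C\|x\|_{V'}^2$. We claim that
\begin{equation}\label{Wbound}
\|q_k\|_{W(s,T)}^2\le Cj_k.
\end{equation}
This is clear if $w\equiv0$. If $w>0$ we have $\|y_k(T)\|^2\le Cj_k$ and
\begin{equation}\label{Wbound2}
\|q_k\|_{W(s,T)}\le C\big(j_k^{1/2}+\|y_k(T)\|_V\big).
\end{equation}
Consider the Hamiltonian
$${\cal H}(t)=\la my_k,y_k\ra+2\re\la y_k,\A^*q_k\ra-\|\beta_kq_k\|^2 .$$
Approximating $y_k$ and $q_k$ in $W(s',T)$ by smooth functions, we see that ${\cal H}$ is absolutely continuous on $[s',T]$ for $s'>s$. In its derivative, the terms containing $y_k'$ and $q_k'$ add up to
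$$2\re\big[\la y_k',my_k+\A^*q_k\ra+\la\A y_k-\beta_k^2q_k,q_k'\ra\big],$$
which vanishes by \eqref{syst}. Thus ${\cal H}'=\la\dot my_k,y_k\ra+2\re\la y_k,\dot\A^*q_k\ra$, where the dot differentiates the coefficients in time. Therefore
$$|{\cal H}(T)|\le C\int_s^T(|{\cal H}|+|{\cal H}'|)\,dt\le C\big(j_k+j_k^{1/2}\|q_k\|_{W(s,T)}\big).$$
On the other hand $q_k(T)=wy_k(T)$, and G\aa rding's inequality gives ${\cal H}(T)\le Cj_k-C^{-1}\|y_k(T)\|_V^2$. With \eqref{Wbound2} we get $\|y_k(T)\|_V^2\le Cj_k$, and \eqref{Wbound} follows.

Let $q$ be a weak limit point of $\{q_k\}$ in $W(s,T)$. The first inequality in \eqref{beta} gives $\partial_\nu q=0$, that is $q\in E_0(s)$. The second one allows us to pass to the limit in \eqref{vark} when $\varphi\in E_0(s)$, which yields \eqref{var}. As \eqref{var} has at most one solution, the whole sequence converges weakly, and $j_k\to\la x,q(s)\ra=\e_s[q]$. The left-hand side of \eqref{strong} equals $j_k-2\re\e_s(q_k,q)+\e_s[q]$, so it tends to $0$. The bound on $q$ extends the solvability of \eqref{var} to all $x\in V'$.

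Taking compactly supported $\varphi$ in \eqref{var} shows that $\widehat y$ is a trajectory. Comparison with \eqref{green} then gives $\widehat y(s)=x$ and $q(T)=w\widehat y(T)$. Hence $J_s(\widehat y)=\e_s[q]=\la P(s)x,x\ra$. If $z$ is a trajectory of finite cost with $z(s)=0$, then \eqref{green} with $\varphi=q$ gives $J_s(\widehat y+z)=J_s(\widehat y)+J_s(z)$. This proves minimality and uniqueness.
\end{proof}

\begin{lemma}\label{time} We have $P\in C^\infty([0,T[\,,\LL(V',V))$, $P_k\in C^\infty([0,T[\,,\LL(H))$ and $\widehat y\in C^\infty(]s,T[\,,H)$. For each $s<T$,
$$|\la P_k'(s)x,x\ra|\le C\la P_k(s)x,x\ra\qquad\forall x\in H,$$
and $P_k(s)\to P(s)$, $P_k'(s)\to P'(s)$ in the norm of $\LL(H)$.
\end{lemma}
\begin{proof} Let $\zeta\in C^\infty([s,T])$ be real and vanish on $[T_1,T]$, where $s<T_1<T$. For small $h$ put $\theta_h(t)=t+h\zeta(t)$ and $s_h=\theta_h(s)$, keeping only those $h$ for which $s_h\ge0$. The map $q\mapsto q\circ\theta_h$ sends $E(s_h)$ onto $E(s)$ and $E_0(s_h)$ onto $E_0(s)$. It turns $\e_{s_h}$ into a form $\e^h$ with the same final term and with integral term
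$$\int_s^T\Big\|m(\theta_h)^{-1/2}\Big(\frac{\varphi'}{\theta_h'}+\A(\theta_h)^*\varphi\Big)\Big\|^2\,\theta_h'\,dt .$$
The difference $\e^h-\e_s$ involves only the restriction of $\varphi$ to $[s,T_1]$, and it is a smooth function of $h$ with values in the bounded forms on $W(s,T_1)$. By \eqref{local} it is also smooth with values in the forms which are bounded with respect to $\e_s$. In particular its derivative $\dot\e$ at $h=0$ satisfies $|\dot\e[\varphi]|\le C\e_s[\varphi]$ on $E(s)$.

Let $\widehat E$ be the completion of $E_0(s)$ for $\e_s$, and let $B_h\in\LL(\widehat E)$ represent $\e^h$, so that $B_0=I$. By \eqref{local}, the restriction to $[s,T_1]$ and the map $R\varphi=\varphi(s)$ extend to bounded operators from $\widehat E$ into $W(s,T_1)$ and $V$. Equation \eqref{var} at the initial time $s_h$ says that
\begin{equation}\label{Bh}
q(\cdot;s_h,x)\circ\theta_h=B_h^{-1}R^*x,\qquad P(s_h)=RB_h^{-1}R^* .
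\end{equation}
Choose first $\zeta(s)=0$ and $\zeta=1$ near a compact interval $I\subset\,]s,T[\,$. Then $h\mapsto q(\cdot+h)$ is smooth with values in $L^2(I;D)$. Hence $q\in C^\infty(]s,T[\,,D)$, and $\widehat y$ is smooth as claimed.

Choose next $\zeta(s)=1$. Then \eqref{Bh} shows that $P$ is smooth near $s$, with $\la P'(s)x,x\ra=-\dot\e[q]$. The same argument, applied to \eqref{vark} on $E(s)$, shows that $P_k$ is smooth and
$$\la P_k'(s)x,x\ra=-\dot\e[q_k]-\int_s^T\zeta'\,\|\beta_kq_k\|^2dt .$$
This gives the stated inequality and, by \eqref{strong} and polarization, the weak convergence of $P_k(s)$ and $P_k'(s)$. Both sequences are bounded in $\LL(V',V)$, and the embeddings $V\subset H\subset V'$ are compact. So they converge in the norm of $\LL(H)$.
\end{proof}

\begin{lemma}\label{diss} We have $P\in{\cal Q}$, and $P(t)x\to wx$ in $H$ as $t\to T^-$ for all $x\in H$. Moreover $\Lambda_P(t)\ge0$ on $Z(t)$ for all $t<T$.
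\end{lemma}
\begin{proof} We first show that
\begin{equation}\label{lsc}
\liminf_{j\to\infty}\la P(t_j)x_j,x_j\ra\ge\Psi(\eta)\qquad\textrm{if }t_j\to T^-\textrm{ and }x_j\to\eta\textrm{ in }V'.
\end{equation}
Suppose that $\la P(t_j)x_j,x_j\ra\le L$ along a subsequence, and let $z_j$ be the optimal trajectory from $(t_j,x_j)$. Then $\|z_j(T)-x_j\|_{H^{-2}}^2\le CL(T-t_j)$, so $z_j(T)\to\eta$ in $H^{-2}$. Since $\Psi(z_j(T))\le L$, we get $\Psi(\eta)\le L$, which proves \eqref{lsc}. Along a trajectory we also have $\la P(t)y(t),y(t)\ra\le J_t(y)$, and \eqref{final} follows.

Let $U(r,t)$ be the evolution operator with homogeneous Dirichlet conditions. The cost of the zero control is represented by
$$P^0(t)=\int_t^TU(r,t)^*m(r)U(r,t)\,dr+U(T,t)^*wU(T,t),$$
which tends strongly to $w$. The operators $P^0(t)-P(t)$ are non-negative and uniformly bounded in $H$, and by \eqref{lsc} their quadratic forms tend to $0$. Hence they tend strongly to $0$.

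By density it is enough to prove $\Lambda_P(t)[y_0]\ge0$ for $y_0\in C^\infty(\overline\Omega)$. The function
$$y(r)=y_0+\int_t^rU(r,\tau)\A(\tau)y_0\,d\tau$$
is a trajectory, and $y(t+h)=y_0+h\A(t)y_0+o(h)$ in $H$. Continuing it optimally after time $t+h$, we obtain
$$\la P(t)y_0,y_0\ra\le\int_t^{t+h}\la my,y\ra\,dr+\la P(t+h)y(t+h),y(t+h)\ra .$$
Subtract the left-hand side, divide by $h$ and let $h\to0^+$.
\end{proof}

The next two lemmas deal with the stationary closed loop problem, in a form which does not mention $\T$. If $\Lambda_Q(t)\ge0$, we say that $Q$ has property $(S_\lambda)$ at $t$ when for every $f\in H$ there is $y\in Z(t)$ such that
$$\lambda y-\A(t)y=f,\qquad\Lambda_Q(t)[y]=0 .$$

\begin{lemma}\label{loop} At each $t<T$, $P$ has property $(S_\lambda)$ for all large real $\lambda$.
\end{lemma}
\begin{proof} We omit $t$ from the notation. By Lemma \ref{time}, equation \eqref{DREk} holds at every point of $[0,T[\,$, and we can take $\lambda\ge\lambda_*$ so large that $P_k'+2\lambda P_k\ge0$ for all $k$. If $z\in D$ solves
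\begin{equation}\label{loopk}
\lambda z-\A z+\beta_k^2P_kz=f,
\end{equation}
then \eqref{DREk} gives
$$\la(m+P_k'+2\lambda P_k)z,z\ra+\|\beta_kP_kz\|^2=2\re\la P_kz,f\ra .$$
Hence $\|z\|\le C\|f\|$, uniformly in $k$. By the Fredholm alternative, \eqref{loopk} has a solution $z_k$ for every $f\in H$. Let $y$ be a weak limit point of $\{z_k\}$ in $H$. On each compact subset of $\Omega$ we have $\beta_k=0$ for large $k$, so $\lambda y-\A y=f$. The norm convergence of $P_k$ and $P_k'$, with weak lower semicontinuity, yields
$$\Lambda_P[y]=\la(m+P'+2\lambda P)y,y\ra-2\re\la Py,f\ra\le0 .$$
By Lemma \ref{diss}, equality holds.
\end{proof}

Let $Q\in{\cal Q}$ satisfy $\Lambda_Q(t)\ge0$ for all $t$. For fixed $t$, let $\K$ be the Hilbert space obtained by completing the quotient of $Z(t)$ by the null space of $\Lambda_Q(t)$. The canonical map $K:Z(t)\to\K$ is bounded and has dense range, and $\Lambda_Q(t)[y]=\|Ky\|_\K^2$. We define
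$$X(\lambda)=KG_\lambda\in\LL(H^{-1/2}(\Gamma),\K).$$

\begin{lemma}\label{factor} Let $Q$ be as above and $T_1<T$. There are $C$ and $\lambda_0\ge\lambda_*$ such that, for $t\le T_1$, $\re\lambda\ge\lambda_0$ and $y\in{\cal N}_\lambda(t)$,
\begin{equation}\label{KN}
\|Ky\|_\K^2\ge\tfrac12\la my,y\ra,\qquad\big|\,\|Ky\|_\K^2-\la my,y\ra\big|\le C\,\frac{\re\lambda}{|\lambda|}\,\|y\|^2 .
\end{equation}
For such $t$ and $\lambda$, property $(S_\lambda)$ holds if and only if $X(\lambda)$ is an isomorphism onto $\K$. If this is true for one $\lambda$ in the half-plane $\re\lambda\ge\lambda_0$, it is true for all of them.
\end{lemma}
\begin{proof} For $y\in{\cal N}_\lambda(t)$ we have $|\lambda|\,\|y\|_{H^{-2}}\le C\|y\|$, and by interpolation $\|y\|_{V'}^2\le C|\lambda|^{-1}\|y\|^2$. Since
$$\|Ky\|_\K^2=\la my,y\ra+\la Q'y,y\ra+2\re\lambda\,\la Qy,y\ra$$
and $Q\ge0$, we get \eqref{KN}. In particular $X(\lambda)$ is injective with closed range. Property $(S_\lambda)$ means that $K(D)\subseteq K({\cal N}_\lambda(t))$. As $D\oplus{\cal N}_\lambda(t)$ is dense in $Z(t)$, this is equivalent to the surjectivity of $X(\lambda)$. The last assertion follows by the method of continuity.
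\end{proof}

The following lemma computes the norm of the Poisson operator for large $|\lambda|$. What matters is that the error is uniform with respect to the boundary datum.

\begin{lemma}\label{poisson} Fix $t$ and let ${\cal U}=L^2(\Gamma,m\sqrt{a_\nu}\,d\sigma)$. There are an orthonormal basis $\{e_j\}\subset C^\infty(\Gamma)$ of ${\cal U}$ and numbers $\gamma_j\ge0$ with the following property. For $\re\lambda\ge\lambda_*$ the formula
$$|v|_\lambda^2=\sum_j\frac{|v_j|^2}{2\re\sqrt{\lambda+\gamma_j}}\,,\qquad v=\sum_jv_je_j,$$
defines an equivalent norm on $H^{-1/2}(\Gamma)$, and, with $C$ independent of $\lambda$ and $v$,
$$\big|\la mG_\lambda v,G_\lambda v\ra-|v|_\lambda^2\big|\le C|\lambda|^{-1/2}\,|v|_\lambda^2 .$$
\end{lemma}
For the proof see Appendix \ref{appA}. The last lemma belongs to function theory.

\begin{lemma}\label{limit} Let ${\cal U}$, $\K$ be Hilbert spaces, and let $Y:\{\re z\ge0\}\to\LL({\cal U},\K)$ be continuous, and holomorphic in the interior. Suppose that each $Y(z)$ is invertible, that $Y$ and $Y^{-1}$ are bounded, and that
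$$\max\big\{\|Y(i\omega)\|^2,\|Y(i\omega)^{-1}\|^2\big\}\le1+C|\omega|^{-1/2}\qquad\forall\omega\in\R\setminus\{0\}.$$
Then $Y(z)$ converges in norm to a unitary operator as $z\to+\infty$ along the real axis.
\end{lemma}
For the proof see Appendix \ref{appB}.

\section{Proof of the main results}\label{proofs}
\subsection{Proof of Theorem \ref{thA}}
Let $x\in H$, and let $q$, $\widehat y$ be given by Lemma \ref{relax}. We have to show that $\widehat y$ is the state of a square integrable control. This rests on the following estimate.

\begin{proposition}\label{strip} For small $h>0$,
$$\int_s^T\!\!\int_{\{d<h\}}|\widehat y|^2\,d\xi\,dt\le C_s\,h\,\|x\|\,\|x\|_{V'}\,.$$
\end{proposition}
\begin{proof} Put $F(\varphi)=\e_s[\varphi]-2\re\la x,\varphi(s)\ra$. By \eqref{var},
\begin{equation}\label{F}
F(\varphi)-F(q)=\e_s[\varphi-q]\qquad\forall\varphi\in E_0(s).
\end{equation}
Let $\phi_h$ be the flow of a smooth compactly supported vector field on $\R^n$ which equals $-\nabla d$ at the points of $\Omega$ close to $\Gamma$. For small $h$, $\phi_h$ maps $\{\xi\in\Omega:d(\xi)>h\}$ onto $\Omega$, and $\|\phi_h-\mathrm{id}\|_{C^2}\le Ch$. Define $q^h(t)=q(t)\circ\phi_h$ where $d>h$, and $q^h(t)=0$ where $d\le h$. Since $q(t)\in H^2_0(\Omega)$ for almost every $t$, we have $q^h\in E_0(s)$.

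Changing variables in $\e_s[q^h]$ gives $\e_s[q]$ with all coefficients perturbed by $O(h)$. Hence
$$\e_s[q^h]\le\e_s[q]+Ch\|q\|_{W(s,T)}^2\,.$$
Moreover $\|q^h(s)-q(s)\|\le Ch\|q(s)\|_V$. By \eqref{F} and Lemma \ref{relax}, $\e_s[q^h-q]\le Ch\|x\|\,\|x\|_{V'}$. Where $d<h$ we have $\D(q^h-q)=-m\widehat y$, and the result follows.
\end{proof}

Consider the continuous antilinear functional
$$\ell(\varphi)=\la x,\varphi(s)\ra-\int_s^T\la\widehat y,\D\varphi\ra\,dt-\la\widehat y(T),\varphi(T)\ra,\qquad\varphi\in W(s,T).$$
By \eqref{green} it vanishes on $W_0(s,T)$. Let $\varphi\in C^\infty([s,T]\times\overline\Omega)$ vanish on $\Gamma$. Put $\varphi_h=\chi_0(d/h)\varphi$, where $\chi_0$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty[\,$. Then $\ell(\varphi)=\ell(\varphi_h)$. As $h\to0^+$, both $\varphi_h(s)$ and $\varphi_h(T)$ tend to $0$ in $V$. The function $\D\varphi_h$ is supported in $\{d\le h\}$, and Taylor's formula gives
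$$\|\D\varphi_h\|_{L^2(s,T;H)}\le Ch^{-1/2}\|\partial_\nu\varphi\|_{L^2}+C_\varphi h^{1/2}.$$
By Proposition \ref{strip}, $|\ell(\varphi)|^2\le C_s\|x\|\,\|x\|_{V'}\|\partial_\nu\varphi\|_{L^2}^2$. So there is $\widehat u\in L^2$, satisfying the bound in Theorem \ref{thA}, such that
$$\ell(\varphi)=\int_s^T\!\!\int_\Gamma a_\nu\,\widehat u\,\overline{\partial_\nu\varphi}\,d\sigma\,dt .$$
By density this holds for all $\varphi\in W(s,T)$, and it is exactly \eqref{transp}. Thus $\widehat y$ is the state of $\widehat u$. By Lemma \ref{relax}, $\widehat u$ is optimal and every optimal control has state $\widehat y$. Since by \eqref{transp} the state determines the control, $\widehat u$ is unique.

Finally, $J_s$ is convex and lower semicontinuous on $L^2$, so $u_\eps$ exists and is unique. From
$$J_s(\widehat u)+\eps\|u_\eps\|_{L^2}^2\le J_s(u_\eps)+\eps\|u_\eps\|_{L^2}^2\le J_s(\widehat u)+\eps\|\widehat u\|_{L^2}^2$$
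we see that $\|u_\eps\|_{L^2}\le\|\widehat u\|_{L^2}$, and that every weak limit point of $u_\eps$ minimizes $J_s$. Hence $u_\eps\to\widehat u$ weakly, and then strongly. The same inequalities give the expansion of the minimum. \qed

\subsection{Proof of Theorem \ref{thB}}
The regularity of $P$ and its behaviour at $T$ are contained in Lemmas \ref{time} and \ref{diss}. To prove \eqref{DRE} we fix $t<T$, omit it from the notation, and use the operators $K$ and $X(\lambda)$ associated with $Q=P$. The first step is to find the leading term of $X(\lambda)$.

\begin{proposition}\label{asym} There is a unitary operator $Y_\infty:{\cal U}\to\K$ such that
$$\lim_{\lambda\to+\infty}\lambda^{1/4}KG_\lambda v=2^{-1/4}\,Y_\infty v\qquad\forall v\in{\cal U}.$$
\end{proposition}
\begin{proof} Take $\lambda_0$ large. By Lemmas \ref{loop}, \ref{factor} and \ref{poisson}, $X(\lambda)$ is an isomorphism for $\re\lambda\ge\lambda_0$, and
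\begin{equation}\label{Xest}
\begin{array}{ll}
C^{-1}|v|_\lambda\le\|X(\lambda)v\|_\K\le C|v|_\lambda&\quad\textrm{if }\re\lambda\ge\lambda_0,\\[2mm]
\big|\,\|X(\lambda)v\|_\K^2-|v|_\lambda^2\big|\le C|\lambda|^{-1/2}|v|_\lambda^2&\quad\textrm{if }\re\lambda=\lambda_0.
\end{array}
\end{equation}
We compare $X$ with a diagonal factor of the norm $|\cdot|_\lambda$. The function
$$g(\omega)=\frac12\log\frac{|1+i\omega|^{1/2}}{\sqrt2\,\re\sqrt{1+i\omega}}\,,\qquad\omega\in\R,$$
is smooth and even, takes values in $[-\frac14\log2,0]$, and tends to $0$ at infinity. Consider the outer function
$$\psi(z)=\exp\left(\frac1\pi\int_\R\frac{z\,g(\omega)}{z^2+\omega^2}\,d\omega\right),\qquad\re z>0.$$
It extends continuously to $\re z\ge0$, with $|\psi(i\omega)|=e^{g(\omega)}$ and $2^{-1/4}\le|\psi|\le1$. Moreover $\psi(z)\to1$ as $z\to+\infty$. Define
$$X_0(\lambda)e_j=2^{-1/4}(\lambda+\gamma_j)^{-1/4}\,\psi\Big(\frac{\lambda-\lambda_0}{\lambda_0+\gamma_j}\Big)\,e_j .$$
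This is an isomorphism of $H^{-1/2}(\Gamma)$ onto ${\cal U}$, norm continuous in $\re\lambda\ge\lambda_0$ and holomorphic in the interior. The norm $\|X_0(\lambda)v\|_{\cal U}$ is equivalent to $|v|_\lambda$ uniformly in this half-plane, and by the choice of $g$ it equals $|v|_\lambda$ when $\re\lambda=\lambda_0$.

By \eqref{Xest}, the function $Y(z)=X(\lambda_0+z)X_0(\lambda_0+z)^{-1}$ satisfies the assumptions of Lemma \ref{limit}. Let $Y_\infty$ be its limit. For $v\in{\cal U}$, dominated convergence gives $\lambda^{1/4}X_0(\lambda)v\to2^{-1/4}v$ in ${\cal U}$, and the statement follows.
\end{proof}

The second step is to compute $K$ on general boundary layers. Near $\Gamma$ we use the coordinates $(d,\xi)\mapsto\xi-d\,\nu(\xi)$, $\xi\in\Gamma$, and we fix a smooth cut-off $\chi(d)$, equal to $1$ near $d=0$ and supported where these coordinates are defined. In these coordinates
\begin{equation}\label{coord}
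\A=\alpha(d,\xi)\,\partial_d^2+{\cal R},\qquad\alpha(d,\xi)=a_\nu(\xi)+O(d),
\end{equation}
where each term of the second order operator ${\cal R}$ contains at most one derivative in $d$.

By a {\em profile} we mean a function $\Phi(r,\xi)$ in $H^1(]0,\infty[\,\times\Gamma)$ such that $r\Phi\in L^2$. We set
$$\|\Phi\|_*^2=\int_\Gamma\int_0^\infty\big(|\partial_r\Phi|^2+(1+r^2)|\Phi|^2\big)\,dr\,d\sigma,\qquad\Phi_h=h^{-1/2}\chi(d)\,\Phi(d/h,\xi)\in H^1(\Omega).$$

\begin{proposition}\label{layer} For every profile $\Phi$,
\begin{equation}\label{Klayer}
\lim_{h\to0^+}K\Phi_h=2^{-1/4}\pi^{-1/2}\,Y_\infty\left[a_\nu^{-1/4}\int_0^\infty r^{-1/2}\,\Phi(r,\cdot)\,dr\right]\quad\textrm{in }\K.
\end{equation}
\end{proposition}
\begin{proof} Since $P,P'\in\LL(V',V)$, the definition of $\Lambda_P$ gives
\begin{equation}\label{KH1}
\|Kz\|_\K^2\le C\big(\|z\|^2+\|z\|_{V'}\|z\|_{H^1}\big)\qquad\forall z\in H^1(\Omega).
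\end{equation}
By Hardy's inequality $\|z\|_{V'}\le C\|d\cdot z\|$. Hence
$$\|\Phi_h\|\le C\|\Phi\|_*,\qquad\|\Phi_h\|_{V'}\le Ch\|\Phi\|_*,\qquad\|\Phi_h\|_{H^1}\le Ch^{-1}\|\Phi\|_*+C\|\nabla_\xi\Phi\|_{L^2},$$
and so $\limsup_{h\to0^+}\|K\Phi_h\|_\K\le C\|\Phi\|_*$. The right-hand side of \eqref{Klayer} is also continuous for $\|\cdot\|_*$. It is therefore enough to prove \eqref{Klayer} for a family of profiles whose span is dense for this norm.

We take
$$\Phi(r,\xi)=e^{-\tau r/\sqrt{a_\nu(\xi)}}\,v(\xi),\qquad\tau>0,\quad v\in C^\infty(\Gamma).$$
The substitution $r\mapsto\sqrt{a_\nu(\xi)}\,r$ changes $\|\cdot\|_*$ into an equivalent norm. So density reduces to the totality of the functions $e^{-\tau r}$ in the space $\{f\in H^1(0,\infty):rf\in L^2\}$. A continuous functional on this space is a tempered distribution supported in $[0,\infty[\,$. If it annihilates the exponentials, its Laplace transform vanishes, and it is zero.

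For such a $\Phi$ put $\lambda=\tau^2/h^2$. We have $a_\nu\partial_r^2\Phi=\tau^2\Phi$, and all derivatives of $\Phi$ decay exponentially in $r$. Thus \eqref{coord} gives $\|(\lambda-\A)\Phi_h\|=O(h^{-1})$. The function $z_h=h^{-1/2}G_\lambda v-\Phi_h$ belongs to $D$, and by \eqref{res} we have $\|z_h\|=O(h)$ and $\|z_h\|_V=O(1)$. By \eqref{KH1}, $Kz_h\to0$. Since $h^{-1/2}=\tau^{-1/2}\lambda^{1/4}$, Proposition \ref{asym} yields
$$K\Phi_h\to2^{-1/4}\tau^{-1/2}\,Y_\infty v .$$
This is \eqref{Klayer}, because $\int_0^\infty r^{-1/2}\Phi\,dr=\pi^{1/2}\tau^{-1/2}a_\nu^{1/4}v$.
\end{proof}

We can now derive the Riccati equation. Let $y\in Z(t)$, and put $p=Py\in V$ and $f=Y_\infty^*Ky\in{\cal U}$. For $v\in C^\infty(\Gamma)$ take the profile $\Phi=(1-r)_+v$, so that $\Phi_h=h^{-3/2}(h-d)_+v$ for small $h$. Since $\int_0^1r^{-1/2}(1-r)\,dr=4/3$, Proposition \ref{layer} and the definition of ${\cal U}$ give
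\begin{equation}\label{side1}
\lim_{h\to0^+}\la Ky,K\Phi_h\ra_\K=c_1\int_\Gamma m\,a_\nu^{1/4}f\,\overline v\,d\sigma,\qquad c_1=\tfrac43\,2^{-1/4}\pi^{-1/2}.
\end{equation}
On the other hand, polarizing $\Lambda_P$,
$$\la Ky,K\Phi_h\ra_\K=\la my+P'y+P\A y,\Phi_h\ra+\la p,\A\Phi_h\ra .$$
The first term on the right tends to $0$, because $\Phi_h\rightharpoonup0$ in $H$. By \eqref{coord}, the distribution $\A\Phi_h$ is the sum of two parts. One is $h^{-3/2}\alpha v$ times the surface measure of $\{d=h\}$. The other is a function bounded by $Ch^{-3/2}$ and supported in $\{d\le h\}$. Since $p\in V$,
$$\|p(h,\cdot)\|_{L^2(\Gamma)}=o(h^{1/2}),\qquad\int_{\{d<h\}}|p|\,d\xi=o(h^{3/2}).$$
So the second part is negligible. In the first we may replace $\alpha$ and the surface measure by their values on $\Gamma$, from which they differ by $O(h)$. We obtain
\begin{equation}\label{side2}
\la Ky,K\Phi_h\ra_\K=h^{-3/2}\int_\Gamma p(\xi-h\nu(\xi))\,a_\nu\,\overline v\,d\sigma+o(1).
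\end{equation}
Comparing \eqref{side1} and \eqref{side2}, we see that $p\in D(\T)$ and $\T p=c_1\,m\,a_\nu^{-3/4}f$. As $Y_\infty$ is unitary,
$$\Lambda_P[y]=\|Ky\|_\K^2=\int_\Gamma|f|^2\,m\sqrt{a_\nu}\,d\sigma=\frac1{c_1^2}\int_\Gamma\frac{a_\nu^2}m\,|\T Py|^2\,d\sigma .$$
Since $c_1^{-2}=9\sqrt2\,\pi/16$, this is \eqref{DRE} with $\kappa=\kappa_0$.

It remains to discuss \eqref{feedback}. By Lemma \ref{fund} with $Q=P$ and by \eqref{DRE}, a trajectory $y\in C^1(]s,T[\,,H)$ starting from $x$ has cost $\la P(s)x,x\ra$ if and only if it satisfies \eqref{feedback}. By Lemmas \ref{relax} and \ref{time}, $\widehat y$ is the only such trajectory. \qed

\subsection{Proof of Theorem \ref{thC}}
Let $Q\in{\cal Q}$ solve \eqref{DRE}. Then $\Lambda_Q(t)\ge0$, and the solvability of \eqref{closed} for all $f\in H$ is exactly property $(S_\lambda)$. Lemma \ref{fund}, applied to $\widehat y$, gives
$$\la Q(s)x,x\ra\le J_s(\widehat y)=\la P(s)x,x\ra .$$
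If $Q=P$, the condition on \eqref{closed} holds by Lemma \ref{loop}. Also $\kappa=\kappa_0$, because $\Lambda_P(t)\ne0$ by \eqref{KN}.

If $n=1$, then \eqref{DRE} shows that $\dim\K\le2$. For large $\lambda$ the map $X(\lambda)$ is injective on a space of dimension $2$, so it is onto. By Lemma \ref{factor}, $(S_\lambda)$ holds.

Suppose now that the condition on \eqref{closed} is satisfied. We must prove that $Q\ge P$. Fix $x\in H$ and $s<T_1<T$. By Lemma \ref{factor} there is $\lambda_0$ such that $(S_\lambda)$ holds for all $\lambda\ge\lambda_0$ and all $t\le T_1$. Divide $[s,T_1]$ by points $t_i=s+ih$, with $h\le1/\lambda_0$. Starting from $z_0=x$, choose $z_{i+1}\in Z(t_i)$ such that
$$\frac{z_{i+1}-z_i}h=\A(t_i)z_{i+1},\qquad\Lambda_Q(t_i)[z_{i+1}]=0 .$$
Since $Q(t_i)\ge0$,
$$2\re\la Q(t_i)z_{i+1},z_{i+1}-z_i\ra\ge\la Q(t_i)z_{i+1},z_{i+1}\ra-\la Q(t_i)z_i,z_i\ra,$$
and therefore
$$\big\la[Q(t_i)+hQ'(t_i)]z_{i+1},z_{i+1}\big\ra+h\la m(t_i)z_{i+1},z_{i+1}\ra\le\la Q(t_i)z_i,z_i\ra .$$
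Here $Q(t_i)+hQ'(t_i)=Q(t_{i+1})+o(h)$ in $\LL(H)$, uniformly in $i$. As $m$ is strictly positive, the error can be absorbed in the second term. Let $\overline z_h$ be the step function equal to $z_{i+1}$ on $]t_i,t_{i+1}]$. Summing, we get for every $i$
\begin{equation}\label{euler}
\la Q(t_i)z_i,z_i\ra+(1-\delta_h)\int_s^{t_i}\la m\overline z_h,\overline z_h\ra\,dt\le\la Q(s)x,x\ra,
\end{equation}
where $\delta_h\to0$ as $h\to0^+$.

Thus $\overline z_h$ is bounded in $L^2(s,T_1;H)$. The piecewise linear interpolant $\widetilde z_h$ of the $z_i$ satisfies $\widetilde z_h'=\A(t_i)\overline z_h$ on $]t_i,t_{i+1}[\,$. So it is bounded in $L^2(s,T_1;H)\cap H^1(s,T_1;H^{-2})$, hence in $C([s,T_1],V')$, and $\widetilde z_h-\overline z_h\to0$ in $L^2(s,T_1;H^{-2})$. Along a subsequence, both converge weakly to a trajectory $y$ on $[s,T_1]$ with $y(s)=x$. The $\widetilde z_h$ are equicontinuous in $H^{-2}$, so $z_i\rightharpoonup y(t)$ in $V'$ whenever $t_i\to t$. By weak lower semicontinuity, \eqref{euler} gives
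\begin{equation}\label{super}
\la Q(t)y(t),y(t)\ra+\int_s^t\la my,y\ra\,dr\le\la Q(s)x,x\ra\qquad\forall t\in[s,T_1].
\end{equation}

Now let $T_1\to T^-$. The trajectories just constructed are bounded in $L^2$, independently of $T_1$. The same compactness argument gives a trajectory $y$ on $[s,T]$, starting from $x$, which satisfies \eqref{super} for all $t<T$. Letting $t\to T^-$ and using \eqref{final} and Lemma \ref{relax}, we conclude that
$$\la P(s)x,x\ra\le J_s(y)\le\la Q(s)x,x\ra .$$
Hence $Q=P$. \qed

\section*{Appendix}
\appendix
\section{Proof of Lemma \ref{poisson}}\label{appA}
Give $\overline\Omega$ the Riemannian metric $a^{-1}$. Its Laplace--Beltrami operator has the same principal part as $\A$. Let $(r,\xi)\in[0,r_0[\,\times\Gamma$ be its boundary normal coordinates, $r$ being the geodesic distance from $\Gamma$. On $\Gamma$ the vector $\partial_r$ equals $-a\nu/\sqrt{a_\nu}$, whose Euclidean normal component has length $\sqrt{a_\nu}$. Hence $m$ times Lebesgue measure takes the form
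$$\varrho(r,\xi)\,dr\,d\mu(\xi),\qquad d\mu=m\sqrt{a_\nu}\,d\sigma,\qquad\varrho(0,\xi)=1,$$
with $\varrho$ smooth.

Let $S\ge0$ be the selfadjoint operator in ${\cal U}=L^2(\Gamma,\mu)$ defined by the form $\int_\Gamma|\nabla_\xi v|^2d\mu$, where the gradient and its length refer to the induced metric; if $n=1$, then $S=0$. It has an orthonormal basis of smooth eigenfunctions, $Se_j=\gamma_je_j$. In the chosen coordinates
\begin{equation}\label{model}
\A=\partial_r^2-S+rR_2+R_1,
\end{equation}
where $R_2$ is a tangential operator of order two and $R_1$ has order one, both with smooth coefficients.

Put $\rho_j=\re\sqrt{\lambda+\gamma_j}$. For $\re\lambda\ge1$ the number $\rho_j^2$ is comparable with $|\lambda|+\gamma_j$, uniformly in $j$ and $\lambda$. In particular $|\cdot|_\lambda$ is an equivalent norm on $H^{-1/2}(\Gamma)$. By density we may suppose that $v$ is a finite sum. On the half-cylinder $]0,\infty[\,\times\Gamma$, with the measure $dr\,d\mu$, consider
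$$z(r,\cdot)=\sum_je^{-r\sqrt{\lambda+\gamma_j}}\,v_je_j .$$
It solves $(\partial_r^2-S)z=\lambda z$, and
\begin{equation}\label{cyl}
\begin{array}{c}
\displaystyle\|z\|_{L^2}^2=|v|_\lambda^2,\qquad\|rz\|_{L^2}^2=\sum_j\frac{|v_j|^2}{4\rho_j^3}\le C|\lambda|^{-1}|v|_\lambda^2,\\[4mm]
\displaystyle\|r\nabla_\xi z\|_{L^2}^2=\sum_j\frac{\gamma_j|v_j|^2}{4\rho_j^3}\le C|v|_\lambda^2 .
\end{array}
\end{equation}
Let $\chi(r)$ be a smooth cut-off, equal to $1$ near $0$ and supported in $[0,r_0[\,$. By \eqref{model},
$$(\A-\lambda)(\chi z)=2\partial_r(\chi'z)-\chi''z+rR_2(\chi z)+R_1(\chi z).$$
Moving one derivative onto a test function in $V$, we obtain
$$\|(\A-\lambda)(\chi z)\|_{V'}\le C\big(\|z\|_{L^2}+\|r\nabla_\xi z\|_{L^2}\big)\le C|v|_\lambda .$$
As $G_\lambda v-\chi z\in V$, the first estimate in \eqref{res} gives
$$\|G_\lambda v-\chi z\|\le C|\lambda|^{-1/2}|v|_\lambda .$$
Finally $|\chi^2\varrho-1|\le Cr$ for all $r\ge0$, so by \eqref{cyl}
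$$\big|\la m\chi z,\chi z\ra-|v|_\lambda^2\big|\le C\|rz\|_{L^2}\|z\|_{L^2}\le C|\lambda|^{-1/2}|v|_\lambda^2 .$$
The last two estimates prove the lemma. \qed

\section{Proof of Lemma \ref{limit}}\label{appB}
For real $z\ge1$ let $d\pi_z(\omega)=\frac z{\pi(z^2+\omega^2)}\,d\omega$. This is a probability measure on $\R$, and $\int|\omega|^{-1/2}d\pi_z=Cz^{-1/2}$. The bounded holomorphic functions $Y$ and $Y^{-1}$ are the Poisson integrals of their boundary values. Hence, by Jensen's inequality,
\begin{equation}\label{nearly}
\max\big\{\|Y(z)\|^2,\|Y(z)^{-1}\|^2\big\}\le1+Cz^{-1/2}.
\end{equation}
Let $\|v\|_{\cal U}=1$. The bound on $Y(z)^{-1}$ gives $\|Y(z)v\|_\K^2\ge1-Cz^{-1/2}$. Since $Y(z)v$ is the mean of $Y(i\omega)v$,
$$\int\|Y(i\omega)v-Y(z)v\|_\K^2\,d\pi_z=\int\|Y(i\omega)v\|_\K^2\,d\pi_z-\|Y(z)v\|_\K^2\le Cz^{-1/2}.$$
If $z\le z'\le2z$, then $\pi_{z'}\le2\pi_z$, and therefore
$$\|Y(z')v-Y(z)v\|_\K^2\le\int\|Y(i\omega)v-Y(z)v\|_\K^2\,d\pi_{z'}\le Cz^{-1/2}.$$
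So $\|Y(z')-Y(z)\|\le Cz^{-1/4}$. Summing over dyadic intervals, $Y(z)$ converges in norm to an operator $Y_\infty$. As the inverses are uniformly bounded, $Y_\infty$ is invertible. By \eqref{nearly} both $Y_\infty$ and $Y_\infty^{-1}$ are contractions, so $Y_\infty$ is unitary. \qed

\end{document}
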